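# The value of cooperation in bandit multiple testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent bandit multiple testing, several agents sample the same arms, and their simultaneous rewards may be dependent in an unknown way. Xu, Wang and Ramdas control the false discovery rate (FDR) in this setting by averaging the agents' e-processes. An average grows no faster than its largest term, so $m$ agents accumulate evidence at the rate of one. We ask how much faster they can be when validity must hold under every dependence, but the agents happen to be independent.

For arbitrary null and alternative marginals, we give a formula for the optimal growth rate that involves only one-dimensional integrals. It is accurate within the factor $1-(1-1/m)^m>1-1/e$, which is sharp for every $m$, and it is asymptotically exact for weak evidence. For Gaussian rewards with gap $\Delta$, unknown dependence costs nothing to first order when $m\Delta\to0$, and we find the exact efficiency curve beyond this range. For $k$ sub-Gaussian arms, the minimax number of rounds has order
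$$\Big(\frac{k}{m\Delta^2}+\frac{\sqrt{\log(1/\Delta)}}{\Delta}\Big)\log\frac1\delta,$$
up to an additive $O(\log^*k)$. The second term is the entire price of unknown dependence.

## 1 Introduction to cooperative bandit testing

Suppose that a hundred hospitals evaluate the same treatments and report one outcome each day. Their reports are probably independent, but a shared supplier or overlapping patients cannot be ruled out. The coordinator wants an error guarantee that survives any such link. She would also like a hundred hospitals to finish much sooner than one.

Neither standard way of pooling evidence meets both goals. The product of the hospitals' likelihood ratio processes grows a hundred times faster than any one of them, but it can be invalid under dependence. Their mean is always valid, but has the exponential growth rate of a single hospital. This paper determines how much of the product's speed can be kept without giving up the validity of the mean.

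**Past work.** Jamieson and Jain [11] introduced bandit multiple testing in the form considered here. Xu, Wang and Ramdas [25], henceforth XWR, rebuilt it on e-processes. Their Appendix D.3 introduces the model of arbitrarily dependent agents. When the agents start together, their algorithm takes the mean of the agents' e-processes. They prove validity and do not study speed. The classical speed-up results for collaborative pure exploration [8, 20] assume independent rewards, as does recent work on rate-optimal pooling of data streams [5].

There are good reasons to regard averaging as unavoidable. Every function that merges arbitrarily dependent e-values is dominated by a weighted average of its inputs and the constant 1 [21, 22]. Merging in each round and then multiplying over time helps little: for $N(0,1)$ against $N(\Delta,1)$, Jensen's inequality bounds the growth rate of any such average of likelihood ratios by $\Delta^2$, twice the rate of one agent. These results, however, use nothing about the inputs except their null means. We use the null marginals.

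General duality theory identifies optimal growth rates with Kullback–Leibler projections onto the null [7, 15, 18]. Here that projection is an optimization over all couplings of $m$ distributions. To our knowledge, no formula or constant-factor characterization of its value was known.

Several of our tools have precedents:

- Truncated likelihood ratios appear in robust testing [9] and in private or constrained e-variables [10, 19].
- Sums of hinge functions give classical bounds under unknown dependence [6, 14].
- The constant $1-1/e$, and the type of recursion that produces it, are familiar from submodular maximization and correlation gaps [2, 17].
- Our sub-Gaussian algorithm combines variance-sensitive linear bets [24] with elimination in $\log^*k$ stages [1].

**Our contribution.**

(a) We characterize the optimal growth rate for arbitrary marginals within a sharp constant factor, and to first order when the rate is small (Theorem 1). The e-variables and the nearly least favorable dependence are explicit. The characterization extends to compact convex composite nulls.

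(b) For Gaussian rewards we obtain the exact first-order rate in each of the regimes $m\ll1/\Delta$, $m\asymp1/\Delta$ and $m\gg1/\Delta$ (Theorem 2).

(c) In the sub-Gaussian model of XWR we determine the minimax number of rounds for FDR control (Theorem 3). The lower bound applies to all algorithms, whether or not they use e-values.

**Formal problem setup.** There are $k$ arms and $m$ agents. The real-valued reward of arm $i$ for agent $\ell$ in round $t$ is $X_{i,t}^{(\ell)}$. The arrays $(X_{i,t}^{(\ell)})_{i,\ell}$ are i.i.d. across rounds, and their joint law within a round is arbitrary. Before each round, a coordinator uses past observations to assign agents to arms.

The null hypothesis for an arm restricts only its marginal reward distributions. Write $\mathcal H_0$ and $\mathcal H_1$ for the sets of null and non-null arms. For a rejection set $\mathcal S$,
$$\mathrm{FDR}=\mathbb E\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1},\qquad \mathrm{TPR}=\mathbb E\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|}.$$

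We require validity under every dependence and measure speed under independence. Some such asymmetry is necessary, since agents who receive identical rewards cannot help one another. Throughout, $C$, $\lesssim$ and $\asymp$ involve only universal constants.

## 2 Technical preliminaries

### 2.1 E-variables and growth rates

Fix an arm that all $m$ agents pull. Let $P_1,\dots,P_m$ be their null marginals, which need not be equal, and let $\Pi$ be the set of joint laws with these marginals. The alternative is $\mathbf Q=Q_1\otimes\dots\otimes Q_m$, with $\mathrm{KL}(Q_\ell\|P_\ell)<\infty$. Let $L_\ell$ denote $dQ_\ell/dP_\ell$ evaluated at agent $\ell$'s reward.

An e-variable for one round is a function $F\ge0$ with $\mathbb E_RF\le1$ for every $R\in\Pi$. The optimal growth rate is
$$G=\sup_F\mathbb E_{\mathbf Q}\log F.$$

The usual duality $G=\min_{R\in\Pi}\mathrm{KL}(\mathbf Q\|R)$ holds (Appendix A.3). By Wald's inequality, every sequential test that has level $\delta$ under all of $\Pi$ therefore needs at least $\log(1/\delta)/G$ rounds in expectation to reject under $\mathbf Q$. Products of nearly optimal e-variables approach this bound as $\delta\to0$.

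**Fact 1** (Donsker–Varadhan). For $F\ge0$, we have $\mathbb E_Q\log F\le\mathrm{KL}(Q\|R)+\log\mathbb E_RF$. On $\mathbb R^m$, moreover, $\mathrm{KL}(Q\|R)=\sup_\phi\{\mathbb E_Q\phi+1-\mathbb E_Re^\phi\}$, with the supremum over bounded continuous $\phi$.

### 2.2 From e-variables to FDR control

Given e-values $e_1,\dots,e_k$, a set $\mathcal S$ is *self-consistent* at level $\delta$ if $e_i\ge k/(\delta|\mathcal S|)$ for all $i\in\mathcal S$. The e-BH procedure returns the largest such set, which contains all the others.

**Fact 2** (Wang and Ramdas [23]). If the null e-variables have expectation at most one, then e-BH has $\mathrm{FDR}\le\delta$ under any dependence.

Multiplying an arm's one-round e-variables gives a nonnegative supermartingale under its null. Every e-variable below can therefore be used in the XWR framework, with FDR control for every exploration rule and stopping time.

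## 3 Between the mean and the product: the optimal growth rate

### 3.1 A common shock limits every test

Suppose that $b\ge1$ and that $\widetilde Q_\ell\le bP_\ell$ are probability measures. Toss one coin for all agents. With probability $1/b$, they draw independently from the $\widetilde Q_\ell$. Otherwise they draw from the remainders $H_\ell=(bP_\ell-\widetilde Q_\ell)/(b-1)$. The resulting law is
$$R=\frac1b\bigotimes_\ell\widetilde Q_\ell+\Big(1-\frac1b\Big)\bigotimes_\ell H_\ell\in\Pi,\tag{1}$$
where the second term is absent if $b=1$. Since $R\ge b^{-1}\bigotimes_\ell\widetilde Q_\ell$, Fact 1 gives
$$G\le D:=\inf\Big\{\log b+\sum_{\ell=1}^m\mathrm{KL}(Q_\ell\|\widetilde Q_\ell):\ b\ge1,\ \widetilde Q_\ell\le bP_\ell\text{ for all }\ell\Big\}.\tag{2}$$

The choice $b=1$ gives the growth rate of the product. Our main result shows that no dependence structure is much more damaging than one common coin.

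**Theorem 1.** Let $\kappa_m=1-(1-1/m)^m>1-1/e$. For all $m$ and all marginals as above:

1. $\kappa_mD\le G\le D$.
2. $G\ge D-CD^{6/5}$. In particular, $G/D\to1$ as $D\downarrow0$, uniformly in $m$ and in the marginals.
3. For every $m$, neither constant in part 1 can be improved, even for identical agents.

### 3.2 An e-variable that attains the bound

The infimum in (2) is found by solving for one threshold per agent.

**Proposition 1.** There exist $b\ge1$ and weights $w_\ell\ge0$ summing to one such that, with $\gamma_\ell=b(1-w_\ell)$,
$$\mathbb E_{Q_\ell}\frac{b}{L_\ell\vee\gamma_\ell}=1\qquad\text{for all }\ell.\tag{3}$$
For any such choice, $Y_\ell:=(L_\ell-\gamma_\ell)_+$ satisfies $\mathbb E_{P_\ell}Y_\ell=w_\ell$, and
$$D=\log b+\sum_\ell K_\ell,\qquad K_\ell:=\mathbb E_{Q_\ell}\log\frac{L_\ell\vee\gamma_\ell}{b}\ge0.$$

Each agent reports $Y_\ell$, the excess of its likelihood ratio over its threshold. The coordinator discards agents with $w_\ell=0$, sorts the rest by increasing $K_\ell/w_\ell$, and computes
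$$F_0=1,\qquad F_\ell=(1-w_\ell)F_{\ell-1}+Y_\ell.\tag{4}$$
By linearity, the final value has mean one under every $R\in\Pi$. Under $\mathbf Q$ its expected logarithm is at least $\kappa_mD$.

For $m\ge2$ identical agents, (3) holds with $w_\ell=1/m$, with $\gamma$ solving $\mathbb E_P(L-\gamma)_+=1/m$, and with $b=\gamma/(1-1/m)$. Then
$$D=\log\gamma+m\,\mathbb E_Q\log_+(L/\gamma)+(m-1)\log(1-1/m).$$
Averaging (4) over the orderings of the agents cannot decrease its expected logarithm. Hence the simple e-variable
$$F=1-\kappa_m+\kappa_m\sum_{\ell=1}^m(L_\ell-\gamma)_+$$
always attains at least 63% of the optimal rate.

The characterization also covers composite nulls, such as "all agents share a distribution on $[0,1]$ with mean at most $1/2$".

**Corollary 1.** Let $\mathfrak P$ be a convex, weakly compact set of marginal vectors $(P_1,\dots,P_m)$. Define $G(\mathfrak P)$ by requiring validity under every joint law with marginals in $\mathfrak P$, and let $D(\mathfrak P)$ be the infimum of $D$ over $\mathfrak P$. If $D(\mathfrak P)<\infty$, then parts 1 and 2 of Theorem 1 hold for $G(\mathfrak P)$ and $D(\mathfrak P)$.

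### 3.3 Example: Gaussian agents

Let $\xi$ be standard normal, with survival function $\overline\Phi$. For $c>0$, let $z_c$ solve $\mathbb E(\xi-z_c)_+=1/c$, and define
$$\eta(c)=\overline\Phi(z_c)+\frac{z_c}{c}+\frac1{c^2},\qquad\eta(0)=1.$$

**Theorem 2.** Let $P_\ell=N(0,1)$ and $Q_\ell=N(\Delta,1)$ for all $\ell$, where $0<\Delta\le1$.

1. If $\Delta\to0$ and $m\Delta\to c\in[0,\infty)$, then $G\sim\eta(c)\,m\Delta^2/2$.
2. If $m\Delta\to\infty$, then $G\sim\Delta\sqrt{2\log(m\Delta)}$.
3. Uniformly in $m$ and $\Delta$, we have $G\asymp\Delta\sqrt{\log(1+m^2\Delta^2)}$.

The product grows at rate $m\Delta^2/2$, so $\eta$ is the efficiency relative to a coordinator who may assume independence.

| $c=m\Delta$ | 0 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\eta(c)$, rounded | 1 | 0.99 | 0.92 | 0.73 | 0.45 | 0.28 |

With $1/\Delta$ agents, protection against every dependence costs about 8% of the growth rate. The mean of the agents' e-processes has efficiency $1/m$.

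## 4 Round complexity guarantees for sub-Gaussian arms

We now return to $k$ arms, with each agent pulling at most one arm per round. As in XWR, all agents have the same marginal on arm $i$. This marginal is 1-sub-Gaussian about its mean $\mu_i$, and the null hypothesis is $\mu_i\le0$. This null class is not convex, so we treat it directly.

Let $T^*$ be the smallest $T$ for which some algorithm always stops within $T$ rounds and satisfies two requirements:

- **Validity:** $\mathrm{FDR}\le\delta$ on every instance.
- **Power:** $\mathrm{TPR}\ge1-\delta$ whenever all rewards are independent, $\mathcal H_1\neq\emptyset$, and $\mu_i\ge\Delta$ for all $i\in\mathcal H_1$.

Write $\log^*k$ for the number of logarithms needed to bring $k$ down to at most one.

**Theorem 3.** Let $\Delta\le1/e$ and $\delta\le1/16$, and put
$$T_0=\Big(\frac{k}{m\Delta^2}+\frac{\sqrt{\log(1/\Delta)}}{\Delta}\Big)\log\frac1\delta.$$
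Then $T_0\lesssim T^*\lesssim T_0+1+\log^*k$. If validity is required only for independent rewards, the same bounds hold with the second summand of $T_0$ deleted.

Apart from the $\log^*k$ term, the speed-up is thus linear up to $m\asymp k/(\Delta\sqrt{\log(1/\Delta)})$, and further agents gain only a constant factor. Assigning one agent to each arm would account for a speed-up of only $k$. The saturation here is complete, unlike in Theorem 2, because a sub-Gaussian alternative can have lighter tails than the null permits.

The upper bound is attained by the following algorithm. Set
$$\Lambda=\log\frac{16}\delta,\qquad n=1\vee\lfloor m/k\rfloor,\qquad M=\sqrt{2\log(4/\Delta)},\qquad\lambda=\tfrac18\min\{n\Delta,1/M\}.$$

**Algorithm 1.**

*Exploration.* Start with $A_1=[k]$. In stage $j$:

1. Put $\varepsilon_j=\exp(-\Lambda\sqrt{k/|A_j|})$, and draw $\lceil16\Delta^{-2}\log(1/\varepsilon_j)\rceil$ fresh rewards from each arm of $A_j$.
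2. Let $A_{j+1}$ consist of the arms of $A_j$ whose fresh sample mean exceeds $\Delta/2$.
3. If $|A_{j+1}|>|A_j|/2$, end exploration with $A=A_{j+1}$. Otherwise, return $\emptyset$ if $A_{j+1}=\emptyset$ or $j=2+\log^*k$, and continue if not.

*Evidence.* Using fresh rounds, make $N=\lceil12\Lambda/(\lambda\Delta)\rceil$ passes over $A$. In each pass, every arm of $A$ is pulled by $n$ agents simultaneously. If $\overline X$ is their average reward, multiply the arm's e-value, initially one, by
$$F=1+\lambda\big(\max\{\overline X,-M\}-\Delta/4\big).\tag{5}$$
Finally, apply e-BH at level $\delta$ to the $|A|$ hypotheses in $A$.

**Unknown gaps.** Run Algorithm 1 successively with parameters $(e^{-j},\delta/(2j^2))$, $j\ge1$. Pad each run to its maximal length, and report the output of the latest completed run. At any stopping time, the false discovery proportion is at most the sum of those of all runs, so the FDR is at most $\delta$. The power guarantee holds from the end of run $\lceil\log(1/\Delta)\rceil$ onward, which takes
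$$\lesssim\Big(\frac{k}{m\Delta^2}+\frac{\sqrt{\log(1/\Delta)}}{\Delta}\Big)\log\frac{\log(1/\Delta)}{\delta}+\log(1/\Delta)\log^*k$$
rounds. For $m=1$ this has the order of the minimum-gap bound in Theorem 1 of XWR.

## 5 Conclusion

Validity under arbitrary dependence is compatible with a large gain from cooperation. Up to a sharp constant factor, the only obstruction is a common shock that lets all agents imitate the alternative at once. Adding thresholded likelihood ratios attains the resulting limit within that factor.

Our speed guarantees concern independent agents. If the agents are in fact strongly dependent, the pooled bets of Section 3 can be too aggressive. Averaging the pooled e-process with that of XWR protects against this at a cost of $\log2$ in log-evidence. We have not characterized the optimal rate for dependent alternatives, or determined when the $\log^*k$ term in Theorem 3 is necessary.

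## A Proofs of results in Section 3

Expectations without a subscript are under $\mathbf Q$.

### A.1 Proof of Proposition 1

**Existence.** Define $B_\ell(\gamma)=1/\mathbb E[1/(L_\ell\vee\gamma)]$ for $\gamma\ge0$. Since $\mathbb E[1/L_\ell]=P_\ell(L_\ell>0)\le1$, this function is continuous by dominated convergence. It satisfies $B_\ell(\gamma)\ge1\vee\gamma$, and $B_\ell(\gamma)/\gamma\to1$ as $\gamma\to\infty$. If $\underline L_\ell$ is the $Q_\ell$-essential infimum of $L_\ell$, then $B_\ell$ is constant on $[0,\underline L_\ell]$ and strictly increasing afterward.

Put $b_0=\max_\ell B_\ell(0)$. For $b\ge b_0$, let $\gamma_\ell(b)\in[\underline L_\ell,b]$ be the unique solution of $B_\ell(\gamma)=b$ in that interval. The sum $\sum_\ell(1-\gamma_\ell(b)/b)$ is continuous in $b$ and tends to zero.

If this sum is at least one at $b_0$, it equals one for some $b$, and we are done. Otherwise fix $b=b_0$, choose $\ell$ with $B_\ell(0)=b_0$, and lower $\gamma_\ell$ from $\underline L_\ell$ toward zero. This preserves (3) and raises $w_\ell=1-\gamma_\ell/b$ continuously to one. At some point the weights sum to one.

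**The null mean.** Let $\theta_\ell=\gamma_\ell/(L_\ell\vee\gamma_\ell)\in[0,1]$. By (3),
$$\mathbb E_{P_\ell}(L_\ell\wedge\gamma_\ell)=\mathbb E\theta_\ell=1-w_\ell.$$
Hence $\mathbb E_{P_\ell}Y_\ell=w_\ell$. Also, $K_\ell$ is finite because $\mathrm{KL}(Q_\ell\|P_\ell)$ is, and $K_\ell\ge0$ by (3) and Jensen's inequality.

**A one-step inequality.** For every $x>0$, the weighted AM–GM inequality gives
$$(1-w_\ell)x+Y_\ell=(L_\ell\vee\gamma_\ell)\Big(\theta_\ell\frac xb+1-\theta_\ell\Big)\ge(L_\ell\vee\gamma_\ell)\Big(\frac xb\Big)^{\theta_\ell}.$$
Taking expected logarithms,
$$\mathbb E\log\big((1-w_\ell)x+Y_\ell\big)\ge(1-w_\ell)\log x+w_\ell\log b+K_\ell.\tag{6}$$

**The value of $D$.** Define $\widetilde Q_\ell$ by $d\widetilde Q_\ell/dQ_\ell=b/(L_\ell\vee\gamma_\ell)$. This is a probability measure by (3). It is at most $bP_\ell$, and $\mathrm{KL}(Q_\ell\|\widetilde Q_\ell)=K_\ell$. Thus $D\le\log b+\sum_\ell K_\ell$.

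Conversely, let $b'$ and $(Q'_\ell)$ be feasible in (2). Then $\mathbb E_{Q'_\ell}[(1-w_\ell)b'+Y_\ell]\le b'$. Fact 1 and (6) with $x=b'$ give
$$w_\ell\log b+K_\ell\le w_\ell\log b'+\mathrm{KL}(Q_\ell\|Q'_\ell).$$
Summing over $\ell$ proves the reverse inequality. ∎

### A.2 Proof of Theorem 1

**Part 1.** The upper bound is (2). An agent with $w_\ell=0$ has $Y_\ell=0$ almost surely and $K_\ell=0$, so it can be discarded. For the others put $d_\ell=\log b+K_\ell/w_\ell$. In the order used in (4), $d_\ell$ is nondecreasing, and $\sum_\ell w_\ell d_\ell=D$.

Each $F_\ell$ is at most $1+\sum_jL_j$. It is at least $(1-w_\ell)F_{\ell-1}$, and it equals $L_\ell$ if $w_\ell=1$. Hence $F_\ell$ is positive $\mathbf Q$-almost surely and has an integrable logarithm. Since $F_{\ell-1}$ is independent of $Y_\ell$, inequality (6) yields
$$\mathbb E\log F_\ell\ge(1-w_\ell)\,\mathbb E\log F_{\ell-1}+w_\ell d_\ell.$$

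Let $F$ be the final value and put $\pi_\ell=\prod_{j>\ell}(1-w_j)$. Both $\pi_\ell$ and $d_\ell$ are nondecreasing. Unrolling the recursion and applying Chebyshev's sum inequality with weights $w_\ell$ gives
$$\mathbb E\log F\ge\sum_\ell w_\ell d_\ell\pi_\ell\ge D\sum_\ell w_\ell\pi_\ell=D\Big(1-\prod_\ell(1-w_\ell)\Big)\ge\kappa_mD.$$
The last step is AM–GM applied to all $m$ numbers $1-w_\ell$.

**Part 2.** Since $G\ge0$, we may assume $0<D\le1$. Then $b\le e$. Put
$$U_\ell=\frac{L_\ell\vee\gamma_\ell}b-1=\frac{Y_\ell}b-w_\ell,\qquad Z=\sum_\ell U_\ell\ge-1.$$
For $a\in(0,1]$, consider the e-variable
$$F^{(a)}=\frac{ab+\sum_\ell Y_\ell}{ab+1}=\frac{b(1+a)}{1+ab}\Big(1+\frac Z{1+a}\Big).$$
The logarithm of the first factor is at least $\log b-a(b-1)\ge(1-2a)\log b$. By concavity, $\mathbb E\log(1+U_\ell/(1+a))\ge K_\ell/(1+a)$. Therefore
$$\mathbb E\log F^{(a)}\ge(1-2a)D-\mathcal E,\tag{7}$$
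where
$$\mathcal E=\sum_\ell\mathbb E\log\Big(1+\frac{U_\ell}{1+a}\Big)-\mathbb E\log\Big(1+\frac Z{1+a}\Big).$$

For $u\ge-1$, Frullani's integral gives
$$\log\Big(1+\frac u{1+a}\Big)=\int_0^\infty e^{-(1+a)s}(1-e^{-su})\frac{ds}s.$$
The integrand has the sign of $u$, and the logarithms in $\mathcal E$ are integrable, so Fubini's theorem applies. Write $\psi_\ell(s)=\mathbb Ee^{-sU_\ell}\le e^{sw_\ell}$. By independence and two telescoping sums,
$$\begin{aligned}\mathcal E&=\int_0^\infty e^{-(1+a)s}\Big[\prod_\ell\psi_\ell-1-\sum_\ell(\psi_\ell-1)\Big]\frac{ds}s\\&=\int_0^\infty e^{-(1+a)s}\sum_{j<\ell}(\psi_j-1)(\psi_\ell-1)\prod_{i<j}\psi_i\,\frac{ds}s.\end{aligned}\tag{8}$$

We claim that
$$|\psi_\ell(s)-1|\le C\,\omega(s)\,e^{sw_\ell}K_\ell,\qquad\omega(s):=s^2+\frac1{\log(1+1/s)}.\tag{9}$$
By (3), $\mathbb E[U_\ell/(1+U_\ell)]=0$. Hence $K_\ell=\mathbb Eh(U_\ell)$ and $\psi_\ell(s)-1=\mathbb Er_s(U_\ell)$, where
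$$h(u)=\log(1+u)-\frac u{1+u},\qquad r_s(u)=e^{-su}-1+\frac{su}{1+u}.$$
We compare these functions for $u\ge-w_\ell$ with $u>-1$, using $s\le1/\log(1+1/s)$.

- If $u\le1$, Taylor's theorem gives $(1+u)h(u)\ge u^2/4$ and
$$|r_s(u)|\le\tfrac12s^2u^2e^{sw_\ell}+\frac{su^2}{1+u}\le4(s^2+s)e^{sw_\ell}h(u).$$
- If $u\ge1$, then $h(u)\ge\frac14\log(1+u)\ge\frac14\log2$ and $|r_s(u)|\le\max\{s,\,1\wedge su\}$. By concavity, $1\wedge su\le\log(1+u)/\log(1+1/s)$.

This proves (9). Substituting it into (8), and using $\sum_\ell w_\ell=1$ and $\sum_\ell K_\ell\le D$, we get
$$\mathcal E\lesssim D^2\int_0^\infty e^{-as}\omega(s)^2\frac{ds}s\lesssim\frac{D^2}{a^4}.$$
The integral converges at zero because $1/(s\log^2(1+1/s))$ is integrable there. Taking $a=D^{1/5}$ in (7) proves part 2.

**Part 3.** Part 2 shows that the upper constant is sharp, and $\kappa_1=1$. For $m\ge2$, let $Q_\ell=\mathrm{Bernoulli}(1/m)$ and $P_\ell=\mathrm{Bernoulli}(p)$, with $p\to0$.

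Every feasible $\widetilde Q_\ell$ puts mass at most $bp$ on 1, so $\mathrm{KL}(Q_\ell\|\widetilde Q_\ell)\ge m^{-1}\log(1/(bp))-\log2$. Hence $D\ge\log(1/p)-m\log2$.

Now take $R$ from (1) with $b=1/p$ and $\widetilde Q_\ell=Q_\ell$. Then $R\ge p\mathbf Q$. At the all-zero vector, $R(\{0\})\ge1-mp\ge\mathbf Q(\{0\})$ for small $p$. Since $\mathbf Q(\{0\})=1-\kappa_m$,
$$G\le\mathrm{KL}(\mathbf Q\|R)\le\kappa_m\log(1/p).$$
Thus $G/D\to\kappa_m$. ∎

### A.3 Proof of Corollary 1

The set $\mathcal R$ of joint laws with marginals in $\mathfrak P$ is convex, closed and tight, hence weakly compact. The function $\mathbb E\phi+1-\mathbb E_Re^\phi$ is continuous and affine in $R$. It is concave and sup-norm continuous in the bounded continuous function $\phi$. Sion's minimax theorem [13] and Fact 1 give
$$\min_{R\in\mathcal R}\mathrm{KL}(\mathbf Q\|R)=\sup_\phi\{\mathbb E\phi+1-s_\phi\}\le\sup_\phi\mathbb E\log(e^\phi/s_\phi)\le G(\mathfrak P),$$
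where $s_\phi=\max_{R\in\mathcal R}\mathbb E_Re^\phi$. Fact 1 gives the reverse inequality, and (2) gives $G(\mathfrak P)\le D(\mathfrak P)<\infty$.

Let $R^*$ attain the minimum and let $P^*$ be its marginal vector. The marginal divergences are finite by data processing. Moreover,
$$G(\mathfrak P)\le G(P^*)\le\mathrm{KL}(\mathbf Q\|R^*)=G(\mathfrak P).$$
Theorem 1 now yields
$$D(\mathfrak P)\le D(P^*)\le G(\mathfrak P)/\kappa_m\le D(\mathfrak P)/\kappa_m.$$
This proves part 1. Part 2 follows by applying it to $P^*$ and enlarging $C$. ∎

### A.4 Proof of Theorem 2

Under the alternative, $L=\exp(\Delta\xi+\Delta^2/2)$. For real $z$, put $\gamma=\exp(\Delta z+\Delta^2/2)$ and $V=\log_+(L/\gamma)=\Delta(\xi-z)_+$. The choice $d\widetilde Q/dQ\propto e^{-V}$, with $b=\gamma/\mathbb Ee^{-V}$, is feasible in (2). Therefore
$$D\le\Delta z+\frac{\Delta^2}2-\log\mathbb Ee^{-V}+m\big(\mathbb EV+\log\mathbb Ee^{-V}\big).\tag{10}$$
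By Proposition 1, equality holds when $\mathbb Ee^{-V}=1-1/m$.

**Part 1.** First let $c>0$. The equality condition reads $\Delta^{-1}\mathbb E(1-e^{-V})=1/(m\Delta)$. Its left side is decreasing in $z$ and converges pointwise to the strictly decreasing function $\mathbb E(\xi-z)_+$. Its solution therefore tends to $z_c$.

For bounded $z$ we have $\mathbb EV+\log\mathbb Ee^{-V}=\frac12\mathrm{Var}(V)+O(\Delta^3)$. Gaussian integration by parts gives $\mathbb E(\xi-z_c)_+^2=\overline\Phi(z_c)-z_c/c$. Multiplying (10) by $m$,
$$mD\to cz_c+1+\frac{c^2}2\Big(\overline\Phi(z_c)-\frac{z_c}c-\frac1{c^2}\Big)=\frac{c^2}2\eta(c).$$
Also $\eta(c)\ge\overline\Phi(z_c)>0$, since $z_c+1/c=\mathbb E(z_c-\xi)_+\ge0$.

Now let $c=0$. For identical agents, (2) shows that $D/m$ is nonincreasing in $m$. Comparing with $\lceil c'/\Delta\rceil$ agents gives
$$\liminf\frac{D}{m\Delta^2/2}\ge\eta(c')\ge\overline\Phi(z_{c'})\qquad\text{for every }c'>0.$$
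The right side tends to one as $c'\to0$, while $D\le m\Delta^2/2$ always.

In both cases $D\to0$, so $G\sim D$ by Theorem 1.

**Part 2.** Take $z=\sqrt{2\log(m\Delta)}$ in (10). We have $-\log\mathbb Ee^{-V}\le\mathbb EV\le\Delta$ and
$$\mathbb EV+\log\mathbb Ee^{-V}\le\tfrac12\mathbb EV^2\le\Delta^2e^{-z^2/2}.$$
Hence $G\le\Delta(z+3)$.

For the lower bound, fix $\varepsilon\in(0,1)$ and let $z=(1-\varepsilon)\sqrt{2\log(m\Delta)}$. Define
$$\zeta=\frac1{m\overline\Phi(z)}\sum_\ell\mathbf 1\{X^{(\ell)}>\Delta+z\}.$$
Under every $R\in\Pi$, its mean is $\overline\Phi(z+\Delta)/\overline\Phi(z)\le e^{-\Delta z}$. So $F=\varepsilon+(1-\varepsilon)e^{\Delta z}\zeta$ is an e-variable. Under $\mathbf Q$, the variable $\zeta$ has mean one and variance $v\le1/(m\overline\Phi(z))=o(\Delta)$. By AM–GM,
$$\log F\ge\log\big(\varepsilon+(1-\varepsilon)\zeta\big)+\Delta z\,\frac{(1-\varepsilon)\zeta}{\varepsilon+(1-\varepsilon)\zeta}.$$
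The logarithm and the fraction have bounded second derivatives on $\zeta\ge0$. Expanding them at $\zeta=1$ gives
$$\mathbb E\log F\ge-O_\varepsilon(v)+\Delta z\big(1-\varepsilon-O_\varepsilon(v)\big).$$
Letting $m\Delta\to\infty$ and then $\varepsilon\to0$ proves part 2.

**Part 3.** Every sequence of pairs $(m,\Delta)$ has a subsequence that is covered by part 1, or is covered by part 2, or has $m$ bounded and $\Delta$ bounded away from zero. In the last case use $\Delta^2/2\le G\le m\Delta^2/2$. In each case the ratio of $G$ to $\Delta\sqrt{\log(1+m^2\Delta^2)}$ stays away from zero and infinity. ∎

## B Proof of Theorem 3

### B.1 The upper bound

**Lemma 1.** The variable $F$ in (5) is at least $1/2$. If the arm is null, then $\mathbb EF\le1$ under any dependence. If its mean is at least $\Delta$ and the $n$ rewards are independent, then $\mathbb E[1/F]\le e^{-\lambda\Delta/4}$.

*Proof.* Write $F=1+\lambda W$. Since $M\ge1$, we have $\lambda W\ge-(M+1)/(8M)\ge-1/2$.

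By convexity of the exponential, $\overline X-\mu$ is 1-sub-Gaussian under any dependence. For $\mu\le0$ this gives
$$\mathbb E\max\{\overline X,-M\}\le\mathbb E\max\{\overline X-\mu,-M\}\le\int_M^\infty e^{-x^2/2}dx\le e^{-M^2/2}=\Delta/4.$$

For the last claim, shifting the rewards down only increases $1/F$, so assume $\mu=\Delta$. Then $\mathbb EW\ge3\Delta/4$ and $\mathbb EW^2\le\mathbb E(\overline X-\Delta/4)^2\le1/n+\Delta^2$. For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. Hence
$$\mathbb E[1/F]\le1-\tfrac34\lambda\Delta+2\lambda^2(1/n+\Delta^2)\le1-\lambda\Delta/4.\qquad∎$$

**Validity.** Condition on the exploration data. The set $A$ is then fixed, and by Lemma 1 the final products $E_i$ are e-variables for its null arms. Fact 2 applies.

**Number of rounds.** Put $x_j=k/|A_j|$. Every stage that is reached has $x_j\ge2^{j-1}$. Exploration therefore uses at most $17k\Lambda\Delta^{-2}\sum_jx_j^{-1/2}\le60k\Lambda\Delta^{-2}$ rewards. It takes at most $60k\Lambda/(m\Delta^2)+2+\log^*k$ rounds.

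The evidence phase takes at most $N\lceil k/m\rceil$ rounds, where $N\lesssim\Lambda(1/(n\Delta^2)+M/\Delta)$. If $m\ge k$, use $1/n\le2k/m$. If $m<k$, use $M\lesssim1/\Delta$. In both cases the phase takes $\lesssim T_0$ rounds.

**Power.** Assume the conditions of the power requirement. Given the past, stage $j$ misclassifies any given arm with probability at most $\varepsilon_j^2$. Call the stage *good* if at most $\varepsilon_j|A_j|$ nulls survive it and at most a fraction $\varepsilon_j$ of its non-nulls are dropped. By Markov's inequality, it fails to be good with conditional probability at most $2\varepsilon_j$. Since $\Lambda\ge\log256$,
$$\sum_j\varepsilon_j\le\sum_{j\ge1}\exp(-\Lambda2^{(j-1)/2})\le2e^{-\Lambda}=\delta/8.$$
Thus all stages are good with probability at least $1-\delta/4$. We work on this event, on which no $A_j$ is empty.

Suppose that stage $j+1$ removes at least half of $A_{j+1}$. The non-nulls that it removes make up at most a quarter of $A_{j+1}$, so at least a quarter of $A_{j+1}$ is null. Hence $|A_{j+1}|\le4\varepsilon_j|A_j|$, which implies $\sqrt{x_{j+1}}\ge\exp(\sqrt{x_j})$. Since $x_1=1$ and $x_j\le k$, exploration ends with a set $A$ by stage $2+\log^*k$.

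This set contains at least a fraction $1-\delta/8$ of $\mathcal H_1$. If $J$ is the last stage, the number of nulls in $A$ is at most $\varepsilon_J|A_J|\le2\varepsilon_J|A|\le|A|/3$.

For a non-null $i\in A$, Lemma 1 and Markov's inequality give
$$\mathbb P(E_i<2/\delta\mid\text{exploration})\le(2/\delta)e^{-3\Lambda}\le\delta^2/16.$$
So with conditional probability at least $1-\delta/4$, all but a fraction $\delta/4$ of these arms reach $2/\delta$. Those that do number at least $|A|/2$. They form a self-consistent set, and e-BH rejects them. Consequently
$$\mathrm{TPR}\ge(1-\delta/4)^3(1-\delta/8)\ge1-\delta.$$

**Validity only under independence.** Replace (5) by $F=\exp(n\Delta\overline X/2-n\Delta^2/8)$. For independent rewards this is an e-variable, and $\mathbb E[1/F]\le e^{-n\Delta^2/4}$ when $\mu\ge\Delta$. The same proof applies with $\lambda=n\Delta$ in the definition of $N$, which removes the term $M/\Delta$.

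### B.2 The lower bound

**Fact 3** ([4]; [16, Theorem 14.2 and Lemma 15.1]). For any event $B$, we have $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$. Suppose that two bandits with independent unit-variance Gaussian rewards differ only by a shift of $\Delta$ in arm $i$. Then the divergence between the laws of an algorithm's history is $\mathbb E_{\mathbb P}[N_i]\Delta^2/2$, where $N_i$ is the number of pulls of arm $i$.

**Fact 4** (Kearns–Saul [12]; see also [3]). If $B\sim\mathrm{Bernoulli}(p)$ with $0<p<1/2$, then for all real $s$,
$$\log\mathbb Ee^{s(B-p)}\le\frac{(1-2p)s^2}{4\log((1-p)/p)}\le\frac{s^2}{4\log(1/p)}.$$

Fix an algorithm that meets both requirements within $T$ rounds.

**The sampling term.** Let all rewards be independent, with arm $i$ distributed as $N(\sigma_i\Delta,1)$, where $\sigma$ is uniform on $\{0,1\}^k$. The expected numbers of false rejections and of missed non-nulls are each at most $k\delta$. A uniformly chosen arm is therefore misclassified with probability at most $2\delta$.

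Apply Fact 3 to each pair of instances that differ only in $\sigma_i$. Average over $i$ and the other coordinates, using Jensen's inequality and $\sum_i\mathbb E[N_i\mid\sigma_i=0]\le2mT$. This gives
$$2\delta\ge\tfrac14\exp(-mT\Delta^2/k).$$
As $\delta\le1/16$, it follows that $T\ge k\log(1/\delta)/(4m\Delta^2)$. This argument uses validity only under independence.

**The dependence term.** Consider first the instance in which all rewards $\widetilde X_{i,t}^{(\ell)}$ are independent $N(\Delta,1/2)$. By the power requirement, the algorithm rejects some arm with probability at least $1-\delta$.

Now put $p=\Delta/\sqrt{\log(1/\Delta)}\le\Delta$. Let $B_1,B_2,\dots$ be i.i.d. $\mathrm{Bernoulli}(p)$, independent of these rewards, and define a second instance by
$$X_{i,t}^{(\ell)}=\widetilde X_{i,t}^{(\ell)}-\frac\Delta pB_t.$$
Every marginal has mean zero. By Fact 4, its sub-Gaussian variance proxy is at most
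$$\frac12+\frac{\Delta^2}{2p^2\log(1/p)}\le1.$$
All arms are therefore null, and the FDR equals the probability of any rejection.

On the event $B_1=\dots=B_T=0$, the algorithm sees exactly the rewards of the first instance. Hence $\delta\ge(1-p)^T(1-\delta)$. Using $-\log(1-p)\le2p$, we obtain
$$T\ge\frac1{2p}\log\frac{1-\delta}\delta\gtrsim\frac{\sqrt{\log(1/\Delta)}}\Delta\log\frac1\delta.$$
The two lower bounds together give $T^*\gtrsim T_0$. ∎
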